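# A logarithmic threshold for sufficiently bilinear min-max problems with a few small singular values

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Lai and Wibisono proved that Hamiltonian Gradient Descent converges linearly on "sufficiently bilinear" objectives. For these, every singular value of the cross derivative is at least $\gamma$, and $\gamma$ is large compared with the smoothness $L$ of each player's own problem. We determine how large $\gamma$ must be when a fixed number $k$ of singular values are exempt.

Suppose that the Hessian is $L_3$-Lipschitz and that a solution exists within distance $R$ of the origin. The threshold is then $\gamma=L\ln(L_3R/L)\pm O_k(L)$. Below it, randomized algorithms need exponentially many queries in the dimension to find an approximate local min-max if $k=1$, or an approximate critical point if $k=2$. This holds even when all other singular values lie in $[\gamma,\gamma+5L]$. Above it, both tasks take a polynomial number of gradient and Hessian queries, independent of the dimension. We also show that $k=2$ is the least possible value in the lower bound for critical points, and that without a bound on $L_3$ the threshold for that task is $\Theta_k(L\log d)$ in dimension $d$.

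## 1 Introduction

We study the unconstrained problem $\min_x\max_y g(x,y)$ for a smooth $g:\mathbb R^d\times\mathbb R^d\to\mathbb R$. A *min-max* is a point $(x^*,y^*)$ with
$$g(x^*,y)\le g(x^*,y^*)\le g(x,y^*)\qquad\text{for all }x,y.$$
Every min-max is a critical point of $g$. Without further structure, neither kind of point can be found efficiently.

Abernethy, Lai and Wibisono [ALW19, Theorem 3.4] showed that strong coupling between the players can replace convexity. Let $g$ be $L$-smooth in each variable, with a Lipschitz Hessian, and let the singular values of $\nabla^2_{xy}g$ lie in $[\gamma,\Gamma]$. Their "sufficiently bilinear" condition holds whenever $\gamma^2>2L\Gamma$. Under it, Hamiltonian Gradient Descent (HGD), which descends $\frac12\|\nabla g\|^2$, converges linearly to a critical point.

Their theorem lets the cross derivative vary from point to point, but it requires *every* singular value to be large. One redundant parameter is enough to violate this. One might expect a few exceptional directions to cost only a low-dimensional search, and for a constant cross derivative that is correct. We ask about the general case:

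> How strong must the coupling be if it may fail in a few directions?

**Our contribution.** No constant ratio $\gamma/L$ suffices, and we find the required ratio up to an additive constant. Suppose that at most $k$ singular values are below $\gamma$, and that a solution of the requested kind exists in the ball of radius $R$. Put $K=\max\{1,L_3R/L\}$. For fixed $k$ and $\Gamma\ge\gamma+5L$, the table gives the value of $\gamma/L$ needed for a query bound independent of $d$.

| | approximate critical point | approximate local min-max |
|---|---|---|
| $k=0$ (known) | $O(1)$ | $O(1)$ |
| $k=1$ | $O(1)$ | $\ln K\pm O(1)$ |
| $k\ge2$ | $\ln K\pm O_k(1)$ | $\ln K\pm O_k(1)$ |

Below each logarithmic threshold, the query complexity is exponential in $d$. The hard instances have a direction in which the coupling vanishes at unit scale, although all derivatives at a typical point show full coupling.

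Section 2 fixes the model and Section 3 states the threshold, which is proved in Section 4. Section 5 treats the dependence on $d$ and critical points for $k=1$. The appendices contain the remaining proofs.

## 2 Background

### 2.1 Preliminaries

Norms are Euclidean or operator norms, and $B(z,r)$ is a closed ball.

**Assumption 2.1 (deficiency $k$).** The function $g$ is $C^2$, and at every point:

1. $\|\nabla^2_{xx}g\|\le L$, $\|\nabla^2_{yy}g\|\le L$ and $\|\nabla^2_{xy}g\|\le\Gamma$;
2. at most $k$ singular values of $\nabla^2_{xy}g$ are smaller than $\gamma$.

**Assumption 2.2.** The Hessian $\nabla^2g$ is $L_3$-Lipschitz.

Throughout, $L\le\gamma\le\Gamma$, and algorithms know all the parameters. In lemmas and proofs we replace $g$ by $g(Rz)/(LR^2)$. Thus $L=R=1$, and under Assumption 2.2 the Hessian is $K$-Lipschitz. The letters $c,C$ denote positive constants that may depend on $k$ and may change from line to line.

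**Notation.** For $z=(x,y)$, define
$$f_z(w)=\nabla g(z+w)-\nabla g(z),$$
$$P_z(a)=\nabla_yg(x+a,y)-\nabla_yg(x,y),\qquad Q_z(b)=\nabla_xg(x,y+b)-\nabla_xg(x,y).$$
Smoothness in each variable gives
$$\|f_z(a,b)-(Q_z(b),P_z(a))\|\le\|(a,b)\|.\tag{1}$$

### 2.2 Notions of solution

**Definition 2.3.** Let $0<\epsilon\le1/2$.

- A point $z$ is *$\epsilon$-critical* if $\|\nabla g(z)\|\le\epsilon LR$.
- It is an *$\epsilon$-local min-max* if also $\nabla^2_{xx}g(z)\succeq-\epsilon LI$ and $\nabla^2_{yy}g(z)\preceq\epsilon LI$.
- A finite list is an *$\epsilon$-cover* if every critical point in $B(0,R)$ is within $\epsilon R$ of a listed point.

The second notion follows [ALW19, Appendix A]. Our lower bounds allow a *local oracle*: a query at any point of $\mathbb R^{2d}$ returns the value of $g$ and all its derivatives there.

### 2.3 Related work

**Strong coupling.** Du and Hu [DH19] obtain linear convergence for convex-strongly concave problems with a fixed coupling matrix of full column rank. Grimmer, Lu, Worah and Mirrokni [GLWM20] analyze the proximal point method under interaction dominance. The strongest result we know for $k=0$ is due to Su, Zhang and Zhao [SZZ26]. They find the unique critical point at a linear rate, using only gradients, whenever the Hessian is bounded and uniformly invertible. This covers $k=0$ for every $\gamma>L$, but it does not apply when $k\ge1$.

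**Lower bounds.** Bernasconi, Castiglioni, Celli and Hollender [BCCH26] prove a $2^{d^{\Omega(1)}}$ bound for general min-max problems on a cube. Su, Zhang and Zhao prove an exponential bound for deterministic algorithms on uniformly nondegenerate problems when queries are confined to a ball. Our bound allows randomization and unrestricted queries, and holds for arbitrarily large $\gamma/L$.

**Techniques.** Hiding a solution in a random direction is classical, as is the median of means [NY83]. The function $st\ln(s^2+t^2)$ is the standard example with bounded pure second derivatives and an unbounded mixed one. The logarithmic drift of difference quotients goes back to Zygmund [Zyg45], and a related phenomenon in high dimension is due to Kalton and Peck [KP79]. Our calculation along a diagonal resembles the laminates used for separately convex functions [CFMM05].

## 3 Coupling with a few small singular values

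### 3.1 The threshold

We begin with the lower bound, which is our main result.

**Theorem 3.1.** There are absolute constants $c,C>0$ such that the following holds. Let $d\ge3$, $\Gamma\ge\gamma+5L$ and
$$L\le\gamma\le L(\ln K-C).$$
Consider smooth objectives satisfying Assumptions 2.1 and 2.2, and either of these tasks:

(a) $k=1$, a min-max exists in $B(0,R)$, and the goal is a $c$-local min-max;

(b) $k=2$, a critical point exists in $B(0,R)$, and the goal is a $c$-critical point.

A randomized algorithm that succeeds with probability at least $1/2$ on every instance needs at least
$$\tfrac18\exp\!\big(c\,d\,(L/\gamma)^2e^{-2\gamma/L}\big)-1$$
queries to a local oracle.

For $\gamma\ge5L$, these instances satisfy $\gamma^2>2L\Gamma$ with $\Gamma=\gamma+5L$. They are therefore sufficiently bilinear apart from one or two singular values.

The next theorem shows that the range of $\gamma$ cannot be extended by more than $O(L)$.

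**Theorem 3.2.** For each $k\ge1$ there is a constant $C_k$ with the following property. If Assumptions 2.1 and 2.2 hold and
$$\gamma\ge L(\ln K+C_k),$$
then a deterministic algorithm computes an $\epsilon$-cover of size $O_k(\epsilon^{-(2k+1)})$ using
$$O_k\big((\Gamma/L)^{2k+2}\,\epsilon^{-(2k+1)}\big)$$
gradient and Hessian queries. If $\nabla^2_{xy}g$ is constant, the same conclusion holds for $\gamma\ge C_kL$, without Assumption 2.2.

To solve either task of Theorem 3.1 to accuracy $\epsilon$, compute an $\epsilon/\max\{K,1+\Gamma/L\}$-cover and test each listed point.

### 3.2 Explanation of the logarithm

Average the cross derivative over a square of side $r$ spanned by one direction of each player. Smoothness in each variable lets this average change by at most $L$ per unit of $\ln r$, and that rate can be attained. The Hessian at a point determines the average, up to $O(L)$, at scales below $L/L_3$. Between that scale and $R$, a coupling of strength $L\ln K$ can therefore disappear completely.

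A typical query is almost orthogonal to a random direction, so it sees only the small scales in that direction. This gives the lower bound. If $\gamma$ is larger, every direction that is strong in the Hessian keeps some strength up to scale $R$. It then suffices to search the directions that are visibly weak.

## 4 Proof of the threshold

### 4.1 Finite differences of the gradient

The next four lemmas hold under Assumption 2.1 and are proved in Appendix A. Their constants do not depend on $d$.

**Lemma 4.1 (Approximate symmetry and linearity).** If $\|v\|,\|w\|\le r$, then
$$|\langle f_z(w),v\rangle-\langle f_z(v),w\rangle|\le4r^2.$$
If $w=\sum_ic_iw_i$, and $w$ and all the $w_i$ have norm at most $r$, then
$$\Big\|f_z(w)-\sum_ic_if_z(w_i)\Big\|\le4r\Big(1+\sum_i|c_i|\Big).$$
The second inequality also holds for $P_z$ and $Q_z$.

**Lemma 4.2 (Drift across scales).** For $0<\delta\le1$,
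$$\|f_z(w)-\delta^{-1}f_z(\delta w)\|\le(\ln(1/\delta)+8)\|w\|.$$
Under Assumption 2.2, $\|f_z(w)-\nabla^2g(z)w\|\le(\ln K+9)\|w\|$ whenever $\|w\|\le2$.

The following subroutine is a normalized form of HGD, with a long finite difference in place of the Hessian-vector product.

**Lemma 4.3 (Approximate minimization).** Let $S$ be a nonempty compact convex set of diameter at most $r$. With $O(\Gamma^2)$ gradient queries one can find $z\in S$ such that $\|\nabla g(z)\|\le\min_S\|\nabla g\|+5r$.

Although weak directions can be hidden, each player has at most $k$ of them at any scale.

**Lemma 4.4 (Flatness).** Let $\tau\ge1$.

(a) If $\|a_i\|\le r$ and $\|P_z(a_i)\|\le\tau r$ for $i=1,\dots,k+1$, then $\sigma_{\min}[a_1\cdots a_{k+1}]\le C\tau r/\gamma$. The same holds for $Q_z$.

(b) The set $\{z'\in B(z,r):\|\nabla g(z')\|\le\tau r\}$ lies within distance $C\tau r/\gamma$ of an affine subspace of dimension at most $2k$.

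### 4.2 Proof of Theorem 3.1

The construction uses a planar function that attains the drift rate of Lemma 4.2. It is built in Appendix B. Put $\bar\gamma=\gamma+2$ and $\rho=\max\{|s|,|t|\}$.

**Lemma 4.5.** There are $\delta=ce^{-\gamma}\le1/32$ and a smooth function $m(s,t)$, odd in each variable, such that:

1. $m=\bar\gamma st$ for $\rho\le3\delta$, and $m=0$ for $\rho\ge1/4$;
2. $|m_{ss}|,|m_{tt}|\le1-1/\bar\gamma$ and $|m_{st}|\le\bar\gamma+2$;
3. $|m|+\|\nabla m\|+\rho\|\nabla^2m\|\le C$ and $\|\nabla^3m\|\le C/\delta$.

**Hiding one direction.** Let $\eta=c_0/\gamma$, where $c_0$ is a small absolute constant. For a unit vector $u$, write $s=\langle u,x\rangle$ and $t=\langle u,y\rangle$, and define
$$\lambda=\sqrt{1+\eta^2\|(x,y)\|^2},\qquad M=\lambda^2m(s/\lambda,t/\lambda),\qquad G=\bar\gamma(\langle x,y\rangle-st)+M.$$
The factor $\lambda$ keeps $u$ hidden from distant queries.

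The partial derivative of $M$ in $\lambda$ is $\lambda\,n(s/\lambda,t/\lambda)$, where $n=2m-sm_s-tm_t$. By Lemma 4.5, both $n$ and $\nabla n$ are $O(1)$, and they are supported in $\rho\le1/4$. Also $\|\nabla^j\lambda\|=O(\eta^j\lambda^{1-j})$ for $j=1,2,3$. Hence every term of $\nabla^2M$ containing a derivative of $\lambda$ is $O(\eta)$, and
$$\begin{aligned}
\nabla^2_{xx}G&=m_{ss}uu^\top+O(\eta),\qquad \nabla^2_{yy}G=m_{tt}uu^\top+O(\eta),\\
\nabla^2_{xy}G&=\bar\gamma(I-uu^\top)+m_{st}uu^\top+O(\eta).
\end{aligned}\tag{2}$$
The chain rule also gives $\|\nabla^3G\|=O(1/\delta)$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$.

**The instance for (a).** Choose a smooth, even, compactly supported $\omega\ge0$ with $|\omega''|\le1/2$ everywhere and $\omega''=-1/2$ on $[-1,1]$. For $u\perp e_1$, let
$$g=G+\eta(\|x\|^2-\|y\|^2)+\eta^2\omega(x_1/\eta)\chi(\|x\|)-2\eta s\,\chi(\|x-u\|).$$
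The added terms contribute $\omega''\chi\,e_1e_1^\top+O(\eta)$ to the $xx$ block and $O(\eta)$ to the $yy$ block. Since $u\perp e_1$, both blocks have norm at most $1-1/\bar\gamma+O(\eta)\le1$. By (2), the cross derivative has norm at most $\gamma+5$ and at most one singular value below $\gamma$. Third derivatives are $O(1/\delta+1/\eta)=O(e^\gamma)$, which is at most $K$. So both assumptions hold.

We claim that $(u,0)$ is a min-max. We have $g(u,0)=-\eta$ and $G(x,0)=0$. If $\|x-u\|\le1/4$, then $s>0$ and
$$g(x,0)\ge\eta(\|x\|^2-2s)\ge-\eta.$$
For all other $x$ we have $g(x,0)\ge0$. For the other player,
$$g(u,y)=-\eta-\eta\|y\|^2+M(u,y).$$
The last term vanishes when $\lambda\le4$. When $\lambda>4$ we have $\eta\|y\|\ge3$. Since $m(0,\cdot)=0$, it follows that $|M(u,y)|\le C\lambda\le2C\eta\|y\|\le\eta\|y\|^2$. This proves the claim.

Define the reference objective
$$g_0=\bar\gamma\langle x,y\rangle+\eta(\|x\|^2-\|y\|^2)+\eta^2\omega(x_1/\eta)\chi(\|x\|).$$
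It satisfies $\|\nabla g_0(z)\|\ge(\bar\gamma-1)\|z\|$. Every $c_0$-critical point therefore has $\|z\|\le\eta$, and at such a point $\partial^2_{x_1}g_0=2\eta-1/2\le-1/4$. Thus $g_0$ has no $c_0$-local min-max.

**The instance for (b).** Build $G$ on $\mathbb R^{d-1}\times\mathbb R^{d-1}$ and add coordinates $x_0,y_0$. Let
$$g=G+c_1y_0\big[1-\chi(\|(x-u,y,y_0)\|)\big],\qquad g_0=\bar\gamma\langle x,y\rangle+c_1y_0.$$
Choose the constant $c_1$ so that the term added to $G$ has Hessian norm at most $1/2$. On the support of the cutoff we have $s\ge3/4$ and $\lambda\le2$, so $M$ vanishes near that set. By (2), both assumptions hold with $k=2$. The point with $x=u$ and all other coordinates zero is critical for $g$. On the other hand, $\|\nabla g_0\|\ge c_1$ everywhere.

**Counting queries.** In both cases, draw $u$ uniformly from the unit sphere of its $(d-1)$-dimensional space. Call a point *exposed* if $|s|>\delta\eta\|x\|$ or $|t|>\delta\eta\|y\|$. An unexposed point has $|s|,|t|\le\delta\lambda$ and $\|x-u\|>1/4$, so $g=g_0$ in a neighborhood of it. By the spherical cap bound, any fixed point is exposed with probability at most
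$$p=4\exp\big(-(d-1)\delta^2\eta^2/2\big).$$

Fix the algorithm's random choices and run it on $g_0$. Its $T$ queries and its output do not depend on $u$. If none of these points is exposed, the run on $g$ is identical and the output is not a solution. The success probability is therefore at most $(T+1)p$. Since $\delta\eta=\Omega(e^{-\gamma}/\gamma)$, the theorem follows. ∎

### 4.3 Proof of Theorem 3.2

Set $\theta=9^{-2k}$. Choose $c_*>0$ so that Lemma 4.4(b), with $\tau=c_*\gamma$, gives distance at most $\theta r/8$. We may assume $c_*\gamma\ge10$. Call a finite set $N\subset B(z,r)$ a *refinement* of that ball if

- every critical point in the ball is within $\theta r/2$ of $N$, and
- $\|\nabla g\|\le c_*\gamma r$ on $N$.

**Lemma 4.6.** Computing refinements of $O(\epsilon^{-(2k+1)})$ balls of radius at most $1$ yields an $\epsilon$-cover of size $O(\epsilon^{-(2k+1)})$.

*Proof.* Take a maximal $\theta r/2$-separated subset of a refinement. The balls of radius $\theta r$ around its points cover the critical points of $B(z,r)$. The projections of these points onto the subspace of Lemma 4.4(b) are $\theta r/4$-separated. Their number is therefore at most $(9/\theta)^{2k}=\theta^{-(2k+1)}$. Start from $B(0,1)$ and recurse until the radius is at most $\epsilon$. ∎

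To compute a refinement of $B(z,r)$, query $H=\nabla^2g(z)$. By Weyl's inequality, at most $2k$ eigenvalues of $H$ have modulus below $\gamma-1$. Let $\Pi$ project onto the corresponding eigenvectors. Cover the ball by $O(\Gamma^{2k})$ compact convex subsets, each of whose images under $\Pi$ has diameter at most $r/\Gamma$. Apply Lemma 4.3 to each subset. Let $N$ consist of the outputs with gradient norm at most $10r$.

Suppose that one of the subsets contains a critical point $z^*$. Its output $z'$ then belongs to $N$. Put $w=z'-z^*$. Lemma 4.1, applied to $w=(z'-z)-(z^*-z)$, gives
$$\|f_z(w)\|\le\|\nabla g(z')\|+24r\le34r.$$
Lemma 4.2 gives
$$\|f_z(w)\|\ge(\gamma-1)(\|w\|-r/\Gamma)-(\ln K+9)\|w\|.$$
Hence $(\gamma-\ln K-10)\|w\|\le35r$, and $\|w\|\le\theta r/2$ if $C_k$ is large enough. So $N$ is a refinement, found with $O(\Gamma^{2k+2})$ queries.

If the cross derivative is constant, use $\|f_z(w)-Hw\|\le2\|w\|$ in place of Lemma 4.2. ∎

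## 5 Extensions

**No bound on the third derivative.** The bound in Theorem 3.1 weakens doubly exponentially as $\gamma/L$ grows. This behavior is unavoidable. The next theorem counts queries only and is proved in Appendix C.

**Theorem 5.1.** For each $k\ge1$ there are $c_k,C_k>0$ such that the following holds. Under Assumption 2.1 with $\gamma\ge C_kL$, a randomized algorithm computes an $\epsilon$-cover of size $O_k(\epsilon^{-(2k+1)})$ with probability at least $2/3$. Its number of gradient queries is at most
$$\epsilon^{-(2k+1)}\,\mathrm{poly}\big(d,\Gamma/L,\log(1/\epsilon)\big)\,\exp\!\big(2d\,e^{-c_k\gamma/L}\big).$$

Fix $k\ge2$ and a small constant accuracy. Let $\Gamma\ge\gamma+5L$, with $\Gamma/L$ polynomial in $d$, and impose no bound on $L_3$. By Theorem 3.1, finding an approximate critical point in $\mathrm{poly}(d)$ queries requires $\gamma\ge(\frac12-o(1))L\ln d$. By Theorem 5.1, a sufficiently large multiple of $L\ln d$ is enough. We do not determine the best constant.

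**Critical points with one small singular value.** Part (b) of Theorem 3.1 uses one weak direction to remove the visible critical point and another to hide the true one. Both are needed, as we prove in Appendix D.

**Theorem 5.2.** Let Assumptions 2.1 and 2.2 hold with $k=1$ and $\gamma\ge CL$, for a suitable absolute constant $C$. If $B(0,R)$ contains a critical point, then a deterministic algorithm finds an $\epsilon$-critical point using $(\Gamma/L)^2(K+1/\epsilon)^{O(1)}$ gradient and Hessian queries.

## A Proofs for Section 4.1

Fix $z=(x,y)$ and define
$$\Delta(a,b)=g(x+a,y+b)-g(x+a,y)-g(x,y+b)+g(x,y).$$
This function vanishes when $a=0$ or $b=0$. Its diagonal Hessian blocks have norm at most $2$, and its cross derivative is that of $g$. Taylor's theorem gives
$$|\Delta(a,b)-\langle P_z(a),b\rangle|\le\|b\|^2,\qquad|\Delta(a,b)-\langle Q_z(b),a\rangle|\le\|a\|^2.\tag{3}$$

*Proof of Lemma 4.1.* Write $w=(a,b)$ and $v=(a',b')$. By (1) and (3), $\langle f_z(w),v\rangle$ is within $2r^2$ of $\Delta(a,b')+\Delta(a',b)$. This expression is symmetric in $v$ and $w$, which proves the first claim.

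For the second, pair the error with any $v$ of length $r$ and apply the first claim to each term. The terms $\langle f_z(v),\cdot\rangle$ cancel by linearity. Finally, $P_z(a)$ and $Q_z(b)$ are components of $f_z(a,0)$ and $f_z(0,b)$. ∎

*Proof of Lemma 4.2.* For unit vectors $a,b$, put
$$\psi(s,t)=\tfrac14\sum_{i,j\in\{-1,1\}}ij\,g(x+isa,y+jtb),\qquad D(r)=\psi(r,r)/r^2.$$
The function $\psi$ vanishes on both axes, and $|\psi_{ss}|,|\psi_{tt}|\le1$. Expanding from $(r,r)$ to each axis gives $|r\psi_s-\psi|\le r^2/2$ and $|r\psi_t-\psi|\le r^2/2$ at $(r,r)$. Therefore $|rD'(r)|\le1$.

We also have $4\psi(r,r)=\sum_{i,j}ij\,\Delta(ira,jrb)$. By (3), flipping one sign changes a summand by at most $2r^2$. So $|\psi(r,r)-\Delta(ra,rb)|\le2r^2$, and hence
$$|D(r)-\langle P_z(ra),b\rangle/r|\le3.$$
Comparing $r$ with $\delta r$ and taking the supremum over $b$ gives
$$\|P_z(ra)-\delta^{-1}P_z(\delta ra)\|\le(\ln(1/\delta)+6)r.$$
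The same holds for $Q_z$, so (1) proves the first claim. For the second, take $\delta=1/K$ and use $\|f_z(\delta w)-\delta\nabla^2g(z)w\|\le K\delta^2\|w\|^2/2$. ∎

*Proof of Lemma 4.3.* Start anywhere in $S$. At $z_i$, stop if the gradient is zero. Otherwise let
$$n_i=\nabla g(z_i)/\|\nabla g(z_i)\|,\qquad p_i=f_{z_i}(rn_i)/r.$$
Then $\|p_i\|\le\Gamma+1$. For every $z^*\in S$, Lemma 4.1 gives
$$\|\nabla g(z^*)\|\ge\langle\nabla g(z^*),n_i\rangle\ge\|\nabla g(z_i)\|+\langle p_i,z^*-z_i\rangle-4r.$$
Take $T=\lceil(\Gamma+1)^2\rceil$ projected steps along $-p_i$, with step size $r/((\Gamma+1)\sqrt T)$. The regret bound for projected gradient descent [Zin03] is
$$\frac1T\sum_i\langle p_i,z_i-z^*\rangle\le\frac{r(\Gamma+1)}{\sqrt T}\le r.$$
Return the iterate with the smallest gradient. ∎

*Proof of Lemma 4.4.* (a) Let $\sigma$ be the smallest singular value. We may assume that the $a_i$ are independent, so $0<\sigma\le r$. Let $U$ be their span. Each $a\in U$ with $\|a\|\le r$ is a combination of the $a_i$ with $\sum|c_i|\le\sqrt{k+1}\,r/\sigma$. By Lemma 4.1, $\|P_z(a)\|\le Ar$, where $A=C\tau r/\sigma\ge1$. By (3), $|\Delta|\le2Ar^2$ on the ball of radius $r$ in $U\times\mathbb R^d$.

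The function $\Delta(a,b)-3A\|(a,b)\|^2$ is zero at the center of this ball and negative on its boundary. At an interior maximum, $6AI-\nabla^2\Delta$ is positive semidefinite on $U\times\mathbb R^d$. Its diagonal blocks have norm at most $8A$, so its off-diagonal block does too. Up to sign, that block is the cross derivative of $g$ restricted to $U$. Since $\dim U=k+1$, its norm is at least $\gamma$. Thus $\gamma\le8A$, as required.

(b) Consider the compact set $\{a:\|a\|\le r,\ \|P_z(a)\|\le\tau r\}$. Choose $a_1,\dots,a_{k+1}$ in it, each as far as possible from the span of its predecessors. Call these distances $h_1\ge\dots\ge h_{k+1}$, and suppose $h_{k+1}>0$. In the Gram–Schmidt basis, $[a_1\cdots a_{k+1}]$ is $\mathrm{diag}(h_i)$ times a unit triangular matrix with entries of modulus at most $1$. Its smallest singular value is therefore at least $h_{k+1}/C$. By (a), the set lies within $C\tau r/\gamma$ of the span of $a_1,\dots,a_k$. This is also true if $h_{k+1}=0$, and the same argument applies to $Q_z$.

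Now take any point $z_0$ of the set in (b). By (1), every other point $z_0+(a,b)$ of that set has $\|P_{z_0}(a)\|,\|Q_{z_0}(b)\|\le4\tau r$. Apply the preceding paragraph at $z_0$ with radius $2r$. ∎

## B Proof of Lemma 4.5

Let $\nu=1-1/\bar\gamma$. Fix a smooth, compactly supported probability density $\varphi$ with $\|\varphi'\|_1,\|\varphi''\|_1\le1$. Put $h=\nu\,\mathbf 1_I*\varphi$, where $I$ is an interval of length $\bar\gamma/\nu\le\gamma+4$. Then
$$0\le h\le\nu,\qquad |h'|,|h''|\le\nu,\qquad\int h=\bar\gamma.$$
For $\delta=ce^{-\gamma}$ with $c$ small, we can place $I$ so that $h$ is supported in $[\ln(4\delta),\ln(1/8)]$. Define
$$D(\rho)=\int_{\ln\rho}^\infty h,\qquad q=\frac{\min\{|s|,|t|\}}{\rho},\qquad m_0=st\Big[D(\rho)+\tfrac12(1-q)h(\ln\rho)\Big].$$
This function is symmetric and odd in each variable. It equals $\bar\gamma st$ for $\rho\le4\delta$ and vanishes for $\rho\ge1/8$.

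On $0\le s\le t$, with $h$ and its derivatives evaluated at $\ln t$,
$$\partial_sm_0=tD+\tfrac12(t-2s)h,\qquad\partial_tm_0=sD-\tfrac12sh+\tfrac12s(1-q)h'.$$
The two expressions agree at $s=t$, and the second vanishes at $s=0$. By symmetry, $m_0$ is $C^1$ on the whole plane. On the same sector,
$$\partial_{ss}m_0=-h,\qquad\partial_{tt}m_0=-qh+\tfrac12q(1-q)(h''-h'),$$
$$\partial_{st}m_0=D-\tfrac12h+\tfrac12(1-2q)h'.$$
Since $q+q(1-q)\le1$, both pure second derivatives have modulus at most $\nu$ almost everywhere. The mixed derivative is within $1$ of $D(\rho)$.

Let $m$ be the convolution of $m_0$ with a radial mollifier of radius $\delta$. This preserves oddness and the bounds on the pure second derivatives, and it gives property 1. As $D$ is $1/(4\delta)$-Lipschitz, we have $|m_{st}-D(\rho)|\le2$. This completes property 2.

The Hessian of $m_0$ oscillates by $O(1)$ on each disc of radius $\delta$, so $\|\nabla^3m\|\le C/\delta$. Finally, $\|\nabla^2m\|\le\ln(1/\rho)+3$ on the support of $m$. Integrating along rays from the origin gives the rest of property 3. ∎

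## C Proof of Theorem 5.1

By Lemma 4.6, it suffices to refine a ball $B(z,r)$ with failure probability at most $c\epsilon^{2k+1}$. Set
$$\delta=\max\{d^{-1/2},e^{-c_*\gamma/4}\},\qquad\sigma^2=r^2/(2d),$$
and let $F(v)=\mathbb E f_z(\zeta+v)$, where $\zeta\sim N(0,\sigma^2I_{2d})$.

Let $\|w\|\le r$. Lemma 4.1 gives $\|f_{z+\zeta}(w)-f_z(w)\|\le12(r+\|\zeta\|)$. Applying Lemma 4.2 at $z+\zeta$ and averaging,$$\big\|\delta^{-1}(F(\delta w)-F(0))-f_z(w)\big\|\le(\ln(1/\delta)+32)\,r.\tag{4}$$

One set of samples estimates $F$ at many points. For $\|v\|\le\delta r$, the vector
$$f_z(\zeta)\exp\Big(\frac{\langle\zeta,v\rangle}{\sigma^2}-\frac{\|v\|^2}{2\sigma^2}\Big)$$
has mean $F(v)$. Its second moment is
$$e^{\|v\|^2/\sigma^2}\,\mathbb E\|f_z(\zeta+2v)\|^2\le5(\Gamma+1)^2r^2e^{2d\delta^2}.$$
An average of $O(\Gamma^2\delta^{-2}e^{2d\delta^2})$ samples is therefore within $\delta r/3$ of $F(v)$ with probability at least $3/4$. Form $J$ independent averages, and select one that is within $2\delta r/3$ of more than half of them. With probability at least $1-e^{-J/8}$, such an average exists and has error at most $\delta r$.

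Let $W$ be an $(r/\Gamma)$-net of $B(0,r)$ that contains $0$ and has size at most $(3\Gamma)^{2d}$. Take $J=O(d\log(3\Gamma)+\log(1/\epsilon))$ and use the same samples for every $v\in\delta W$. By a union bound and (4), with the required probability we know $\nabla g(z+w)$ for all $w\in W$ to within $\Lambda r$, where $\Lambda=\ln(1/\delta)+34$.

Keep the points whose estimated gradient has norm at most $(\Lambda+2)r$. The net point nearest to a critical point has gradient norm at most $2r$, so it is kept. Every kept point has gradient norm at most $(2\Lambda+2)r$. For large $\gamma$ we have $2\Lambda+2\le c_*\gamma$ and $1/\Gamma\le\theta/2$, so the kept points form a refinement. The query bound follows from $\delta^{-2}\le d$ and $d\delta^2\le1+de^{-c_*\gamma/2}$. ∎

## D Proof of Theorem 5.2

Fix a large absolute constant $\beta$, and assume that $\gamma/\beta$ exceeds another large absolute constant. The constants in $O(\cdot)$ in the following estimates do not depend on $\beta$.

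Call $(z,r)$ *regular* if $\|f_z(w)\|\ge\beta r$ whenever $\|w\|=r$. A *frame* for $(z,r)$ is a pair of unit vectors $a,b$ with $\|P_z(ra)\|,\|Q_z(rb)\|\le8\beta r$.

**Lemma D.1.** Let $F$ be $f_z$, $P_z$ or $Q_z$. If $\|F\|\ge Ar$ on the sphere of radius $r$, where $A>4$, then $F(B(0,r))$ contains every $p$ with $\|p\|<Ar$.

*Proof.* By Lemma 4.1, the even part of $F$ has norm at most $4r$. The linear homotopy from $F-p$ to the odd part of $F$ therefore has no zero on the sphere. By Borsuk's theorem [Bor33], a continuous odd map with no zero on the sphere has odd degree. So $F-p$ has a zero in the ball. ∎

**Lemma D.2.** Suppose a frame for $(z_0,r_0)$ is known, $\|z-z_0\|\le9r_0$ and $r_0/2\le r\le2r_0$. With $O(\Gamma^2)$ queries, one can find a frame for $(z,r)$ or certify that $(z,r)$ is regular.

*Proof.* Let $(a,b)$ be the given frame. Since $f_z(w)=f_{z_0}(z-z_0+w)-f_{z_0}(z-z_0)$, Lemma 4.1 gives $\|P_z(ra)\|\le9\beta r$. Apply Lemma 4.3 to $g-\langle\nabla g(z),\cdot\rangle$ on the set
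$$z+\{(v,0):\langle v,a\rangle=r,\ \|v\|\le2r\}.$$
Normalize the resulting $v$, and test whether it satisfies the frame inequality.

Suppose some unit vector $a'$ has $\|P_z(ra')\|\le3\beta r$. Lemma 4.4(a) gives $|\langle a,a'\rangle|\ge1/2$, so $ra'/\langle a,a'\rangle$ is feasible. By Lemma 4.1 and (1), the output has $\|P_z(v)\|\le(6\beta+O(1))r$. Since $\|v\|\ge r$, it passes the test.

If the test fails, then $\|P_z\|>3\beta r$ on the sphere of radius $r$. By Lemma D.1, for each unit vector $b'$ there is $v$ with $\|v\|\le r$ and $P_z(v)=2\beta rb'$. Then (3) gives $\|Q_z(rb')\|\ge(2\beta-2)r$. Every $w$ of length $r$ has an $x$ or $y$ component of length at least $r/\sqrt2$. Lemma 4.1 and (1) now give
$$\|f_z(w)\|\ge(\sqrt2\beta-O(1))r\ge\beta r.$$
So $(z,r)$ is regular. Treat $b$ in the same way. ∎

The algorithm works in phases. A phase starts with a ball of radius $\ell\le1$ known to contain a critical point. It returns either an $\epsilon$-critical point or another such ball of radius at most $\ell/2$.

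First use Lemma 4.3 to find $z$ in the ball with $\|\nabla g(z)\|\le10\ell$. Stop if $10\ell\le\epsilon$. Whenever we meet a regular pair $(z,r)$ with $r\le\ell/2$ and $\|\nabla g(z)\|\le\beta r/2$, Lemma D.1 places a critical point in $B(z,r)$, and the phase ends.

**Finding a frame.** Let $r_0$ be the largest of $\ell/2,\ell/4,\dots$ that is at most $1/K$, so $r_0\ge\ell/(2K)$. Query the Hessian at $z$. If $\sigma_{\min}(\nabla^2_{xy}g(z))\ge2\beta$, then $(z,r_0)$ is regular by Taylor's theorem. Otherwise the corresponding singular vectors form a frame. Double the radius using Lemma D.2 until we obtain a regular pair or a frame at radius $\ell/2$.

Suppose we obtain a regular pair $(z,r)$ that does not end the phase. By Lemmas D.1 and 4.3, we can move within $B(z,r)$ and reduce the gradient norm by at least $\beta r/2-10r\ge\beta r/4$. Do so, and restart the doubling at the new point. There are at most $2K$ such moves, of total length at most $40\ell/\beta\le\ell$. Unless the phase ends, we therefore obtain a frame for some $(z,\ell/2)$, where $\|\nabla g(z)\|\le10\ell$ and a critical point lies within $3\ell$ of $z$.

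**Searching along frames.** Use this pair as the root of a tree. Each node $(z,r)$ has a frame $(a,b)$ and satisfies $\|\nabla g(z)\|\le\beta r/2$. By (1) and Lemmas 4.1 and 4.4(a), every critical point in $B(z,8r)$ lies within $O(\beta r/\gamma)\le r/8$ of the plane
$$z+\mathrm{span}\{(a,0),(0,b)\}.$$
These critical points are covered by $O(1)$ balls of radius $r/4$, centered on that plane within $8r$ of $z$. Apply Lemma 4.3 to each ball. Every output $z'$ with $\|\nabla g(z')\|\le5r/2$ gives a child $(z',r/2)$. Lemma D.2 either supplies its frame or ends the phase.

If the phase does not end, then at every depth some node $(z,r)$ has a critical point in $B(z,8r)$. Once $\beta r/2\le\epsilon$, its center is $\epsilon$-critical. The tree has $\epsilon^{-O(1)}$ nodes. There are $O(\log(1/\epsilon))$ phases, and each uses $O(\Gamma^2)\,(K\log(2K)+\epsilon^{-O(1)})$ queries. ∎
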